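# Gale & Shapley Cannot Be Rushed: Sample Complexity Lower Bounds for Learning a Stable Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a market with $N$ agents and $N$ arms in which agents learn their utilities from noisy rewards. Hosseini, Roy and Zhang find a stable matching with $\tilde O(N^2/\Delta^2)$ samples by uniform sampling, and with $\tilde O(E/\Delta^2)$ samples by a sequential form of deferred acceptance. Here $\Delta$ is the minimum preference gap and $E$ bounds the size of the envy-set of the arm-optimal stable matching. The usual change-of-measure argument cannot prove a lower bound beyond order $N/\Delta^2$.

We prove two lower bounds past this barrier, for Gaussian rewards, success probability $2/3$, large $N$ and every $\Delta>0$. First, for every $\varepsilon>0$ there is a $\delta>0$ such that algorithms with at most $N^\delta$ batches or elimination phases need $N^{-\varepsilon}E/\Delta^2$ samples, for all $36N\le E\le N^2$. Hence, for $\Delta\le1$, uniform sampling is worst-case optimal up to a factor $N^{o(1)}$ among algorithms with $N^{o(1)}$ phases. Second, algorithms with unlimited adaptivity need $N^{1.001}/\Delta^2$ samples in the worst case.

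## 1 Introduction

A matching between the two sides of a market is *stable* if no two participants would leave their partners for each other. When preferences are known, the Deferred Acceptance (DA) algorithm of Gale and Shapley [1962] computes such a matching. On many platforms, however, one side (the agents) discovers its preferences over the other (the arms) only by trying them.

Hosseini et al. [2024] asked how many trials are needed to reach a stable matching. Their uniform sampling algorithm spends $\tilde O(1/\Delta^2)$ samples on every agent-arm pair. Their AE arm-DA algorithm lets arms propose, and spends this amount only on the pairs in an *envy-set*. The following example suggests that both bounds could be far from optimal.

**Example 1.** An agent has utilities $\Delta,2\Delta,\dots,N\Delta$ for arms $b_1,\dots,b_N$, which propose to her in this order. She makes $N-1$ comparisons, each with gap $\Delta$, at a total cost of order $N/\Delta^2$. Yet only comparisons with the final winner matter for stability. Apart from logarithms and one sample per arm, these cost $\sum_j (j\Delta)^{-2}=O(1/\Delta^2)$.

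The same calculation applies in every market, because $\Delta$ separates *all* utilities of an agent. One might therefore hope to estimate the utilities coarsely, locate the few close comparisons that matter, and save a factor of about $N$.

**Our contributions.** We show that this hope fails. We measure adaptivity in *phases*. Within a phase an algorithm samples a set of pairs in lockstep and may drop pairs at will. Adding pairs requires a new phase. An ordinary batch is a special case of a phase.

Our main result (Theorem 1) is that improving either bound of Hosseini et al. by a factor $N^{\varepsilon}$ requires polynomially many phases. We also show that no amount of adaptivity achieves $\tilde O(N/\Delta^2)$ (Theorem 2). Both results hold for arbitrarily small $\Delta$, so an additive term depending only on $N$ cannot absorb them. They hold even if every preference list is known in advance up to disjoint swaps of adjacent arms. Table 1 summarizes them.

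| Algorithms | Markets | Upper bound [Hosseini et al., 2024] | Lower bound |
|---|---|---|---|
| at most $N^{\delta}$ phases | all | $\tilde O(N^2/\Delta^2)$ | $N^{2-\varepsilon}/\Delta^2$ (Thm. 1) |
| at most $N^{\delta}$ phases | envy-set size at most $E$ | $\tilde O(E/\Delta^2)$, with no limit on phases | $N^{-\varepsilon}E/\Delta^2$ (Thm. 1) |
| unrestricted | all | $\tilde O(N^2/\Delta^2)$ | $N^{1.001}/\Delta^2$ (Thm. 2) |

*Table 1: Worst-case sample complexity at success probability $2/3$, for large $N$, $\Delta\le 1$, $36N\le E\le N^2$ and $\delta=\delta(\varepsilon)$.*

### 1.1 Related Works

**Bandit learning in matching markets.** The model goes back to Das and Kamenica [2005] and Liu et al. [2020]. Athanasopoulos et al. [2025] give elimination algorithms for identifying the agent-optimal stable matching. The closest lower bound is that of Pagare et al. [2025], who determine the sample complexity of a market with a unique stable matching as the error probability tends to zero. Athanasopoulos et al. [2026] prove a bound of the same kind under two-sided uncertainty. Both use change of measure, which in our setting stops at order $N/\Delta^2$ (Section 3).

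**Queries and rounds.** Finding a stable matching takes $\Omega(N^2)$ exact queries [Ng and Hirschberg, 1990; Gonczarowski et al., 2019]. When one side is known, DA makes the fewest possible comparisons [Bampis et al., 2024]. These results count comparisons regardless of their gaps, so they do not yield a factor $1/\Delta^2$. For a single agent with known gap, about $\log^* N$ batches already give the optimal worst-case sample complexity [Agarwal et al., 2017]. Tuynman and Degenne [2025] give roughly logarithmic bounds on the batch complexity of pure exploration.

**Techniques.** Our markets use the idea of Irving and Leather [1986] of encoding precedence relations by rotations. Our query problem and its composition are a distributional variant of the sabotage complexity of Ben-David and Kothari [2018]. Amplifying a constant separation by repeated composition is standard in query complexity; see, for example, Kothari et al. [2015].

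## 2 Preliminary

**Problem setup.** There are $N$ agents and $N$ arms. Each arm $b$ has a known strict order $\succ_b$ over the agents. Agent $a$ ranks the arms by unknown utilities $\mu_{a,b}$. Sampling $(a,b)$ returns an independent Gaussian reward with mean $\mu_{a,b}$ and variance $1$. The market is *$\Delta$-separated* if $|\mu_{a,b}-\mu_{a,b'}|\ge\Delta$ for all $a$ and $b\ne b'$.

**Stable matching.** A pair blocks a matching $m$ if its members prefer each other to their partners, and $m$ is stable if no pair blocks it. We use two classical facts. Arm-proposing DA returns the arm-optimal stable matching $\underline m$, whatever the order of proposals [Gale and Shapley, 1962]. If the two sides have different sizes, the same participants are unmatched in every stable matching [McVitie and Wilson, 1970].

**Envy-sets.** Following Hosseini et al. [2024], $ES(m)$ consists of the pairs $(a,b)$ with $a\succ_b m(b)$, together with $(a,m(a))$ for each agent that occurs in such a pair. Thus $|ES(\underline m)|$ is at most the number of proposals in arm-proposing DA. Let $\mathcal M(N,\Delta,E)$ be the class of $\Delta$-separated markets with $|ES(\underline m)|\le E$. Taking $E=N^2$ gives all $\Delta$-separated markets.

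**Samples and phases.** An algorithm has *sample complexity $T$* on a class if, on each of its markets, with probability at least $2/3$ it returns some stable matching after at most $T$ samples. It may be randomized and may know $N$, $\Delta$ and $E$.

A *sweep* samples each pair in a chosen set once. A *phase* is a sequence of sweeps with nested sets $A_1\supseteq A_2\supseteq\cdots$. Each set, and the decision to end the phase, may depend on everything observed so far. An algorithm with $r$ batches has at most $r$ phases. Uniform sampling with adaptive stopping after any sweep has one phase, as does the basic elimination algorithm of Athanasopoulos et al. [2025]. An arbitrary algorithm can be viewed as using one phase per sample.

## 3 Certifying Stability: The Limit of Change of Measure

A change-of-measure bound is governed by the cheapest allocation of samples that distinguishes a market from every market in which its answer is wrong. That allocation is always cheap.

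**Proposition 1.** *Let $m$ be stable in a $\Delta$-separated market. There are weights $t_{a,b}\ge0$ with total at most $11N/\Delta^2$ such that $\sum_{a,b}t_{a,b}(\mu_{a,b}-\mu'_{a,b})^2/2\ge1$ for every profile $\mu'$ under which $m$ is unstable.*

*Proof.* Put $t_{a,m(a)}=4/\Delta^2$. If $g=\mu_{a,m(a)}-\mu_{a,b}>0$, put $t_{a,b}=4/g^2$. All other weights are zero. The $j$-th arm below $m(a)$ has $g\ge j\Delta$, so the total is at most $4(1+\pi^2/6)N/\Delta^2$.

If $(a,b)$ blocks $m$ under $\mu'$, then $g>0$, and the means of $(a,b)$ and $(a,m(a))$ have moved by at least $g$ in total. Their squared changes sum to at least $g^2/2$, and both weights are at least $4/g^2$. ∎

In particular, the one-sided characteristic time of Pagare et al. [2025] is at most $11N/\Delta^2$ in our model. A larger bound must account for the cost of discovering *which* comparisons to make.

## 4 From Switch Networks to Matching Markets

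### 4.1 Networks and Puzzles

**Definition 1.** A *network* has a source $s$, a target $z$, and $k$ *towers*. Tower $i$ has nodes $(i,1),\dots,(i,h_i)$ and downward arcs $(i,h)\to(i,h-1)$. All other arcs come from *calls*, each made by $s$ or by a tower node $v$:

- A *fixed call* is an arc to $z$ or to a tower node.
- A *switch into $(j,h)$* is an arc to $(j,h)$ when open, and an arc to $(j,h-1)$ when closed. A closed switch into $(j,1)$ gives no arc.

A node calls each tower at most once and never calls its own tower. The source does not call $z$. At most one switch goes into each node. We write $H=\max_i h_i$ for the height and $S\le kH$ for the number of switches.

A *setting* declares each switch open or closed. It is *acyclic* if the resulting digraph is acyclic. It is a *yes-setting* if $z$ is reachable from $s$, and a *no-setting* otherwise.

**Definition 2.** A *puzzle* is a network together with a random pair $(\omega,e^*)$. Here $\omega$ is an acyclic no-setting, and the *mark* $e^*$ is a closed switch whose opening gives an acyclic yes-setting.

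A *query algorithm* reads switches of $\omega$ in rounds, none twice. It may be randomized, and it chooses each round using earlier answers. It *hits* if it queries $e^*$, but it is not told when this happens.

**Composition.** Given puzzles $F$ and $G$, the network $F\circ G$ keeps the towers and fixed calls of $F$. Each switch $e$ of $F$, from $v$ into $(i,h)$, is replaced by a copy $G_e$ with source $v$ and target $(i,h)$, together with a fixed call from $v$ to $(i,h-1)$ if $h>1$. For each tower $i$ of $F$ and each tower $j$ of $G$, take the copies of $j$ that come from switches into $i$. Stack them into one tower, in increasing order of $h$.

Draw $(\omega,e^*)$ from $F$, and independently draw $(\omega_e,f_e)$ from $G$ for each $e$. Give $G_e$ the setting $\omega_e$, and open $f_e$ exactly when $e$ is open in $\omega$. The mark of $F\circ G$ is $f_{e^*}$.

**Lemma 1.** *$F\circ G$ is a puzzle with at most $k_F(k_G+1)$ towers, height at most $H_FH_G$, and $S_FS_G$ switches.*

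*Proof.* The counts and the restrictions of Definition 1 follow from the construction. Each $G_e$ is acyclic, and is a yes-setting exactly when $e$ is open. This remains true if we open both $e^*$ and $f_{e^*}$, so the following argument covers both cases.

Every arc of $F$ is an arc or a path of $F\circ G$. Conversely, consider a path between nodes of $F$ whose interior is nonempty and lies in the copies. It leaves its first node $v$ through a call of some $G_e$, where $e$ is a switch from $v$ into $(i,h)$. Arcs created by stacking lead only to lower copies. The path therefore ends at some $(i,h')$ with $h'\le h$. If $h'<h$, then $F$ has a path from $v$ to $(i,h')$. If $h'=h$, the path lies in $G_e$, so $e$ is open.

Thus reachability among nodes of $F$ is preserved, and a cycle through such a node would give a cycle in $F$. Any other cycle would lie in a single copy, which is impossible. ∎

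Let $G^0$ have a single tower node, which calls $z$ and is entered by a marked switch from $s$. Put $G^d=G\circ G^{d-1}$. If $G$ has parameters $k\ge2$, $H$ and $S$, then by induction $G^d$ has at most $3k^d-2$ towers, height at most $H^d$, and $S^d$ switches.

### 4.2 The Market

Fix a network and an integer $N$ with

$$N\ge4k\max\{k,H,S\}.\tag{1}$$

Put $B=\lfloor(N-2)/k\rfloor$. Then $B>\max\{k,H,S\}$ and $B\ge N/(2k)$.

**Participants.** Tower $i$ becomes a *ring* of agents $a_{i,x}$ and arms $b_{i,x}$, with $x\in\mathbb Z_B$. Add agents $a_{\rm yes},a_{\rm no}$ and arms $b_s,b_0$. Fill both sides up to $N$ with pairs who rank each other first.

The *messenger* of node $(i,h)$ is $b_{i,h}$, and the messenger of $s$ is $b_s$. The *errands* of a node are a list of agents, obtained from its calls in a fixed order:

- a call to $z$ contributes $a_{\rm yes}$;
- a fixed call to tower $j$ contributes $a_{j,0}$;
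- a switch into tower $j$ contributes all $B$ agents of ring $j$.

**Preferences of arms.** The list of $b_{i,x}$ begins $a_{i,x},a_{i,x+1},\dots,a_{i,x+h_i}$. If this arm is the messenger of $(i,h)$, insert the errands of that node just before $a_{i,x+h}$. The list of $b_s$ begins with the errands of $s$, followed by $a_{\rm no}$. The list of $b_0$ begins $a_{\rm yes},a_{\rm no}$. Complete all lists in a fixed way.

**Utilities of agents.** The *level-$h$ arm* of $a_{j,x}$ is $b_{j,x-h}$, for $0\le h\le h_j$. She prefers higher levels. A messenger that visits her for a fixed call to $(j,h)$ lies between her level-$(h-1)$ and level-$h$ arms. Every agent ranks $b_0$ last.

For each agent, extend these requirements to a fixed order of all arms except the messengers of switches into her tower. Give these arms the utilities $0,3\Delta,6\Delta,\dots$, from worst to best.

Finally, let $e$ be a switch into $(j,h)$, and choose an index $x_e\in\mathbb Z_B$. The *test pair* $(e,x)$ consists of $a_{j,x}$ and the messenger of the node making the call $e$. Its utility is that of her level-$(h-1)$ arm plus $\Delta$ (*high*) if $e$ is open and $x=x_e$. Otherwise it is that utility minus $\Delta$ (*low*). Only the utilities of test pairs depend on the setting.

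**Lemma 2.** *For every acyclic setting and all indices $x_e$, this market lies in $\mathcal M(N,\Delta,5NH)$. Every stable matching pairs $b_0$ with $a_{\rm no}$ in a yes-setting, and with $a_{\rm yes}$ in a no-setting.*

*Proof.* At most one switch goes into each node, so each agent's utilities are distinct multiples of $\Delta$.

When a messenger visits a ring agent on an errand, let the *grade* of the visit be the number of her level arms that she ranks below it. If a call gives an arc to $(j,\ell)$, all its visits have grade at most $\ell$, and at least one has grade $\ell$. If it gives no arc, all its visits have grade $0$.

Say that a ring *rests at level $h$* if each of its agents holds her level-$h$ arm. Run DA, starting with all arms except $b_s$ and $b_0$. Their first choices are distinct, so every ring rests at level $0$. Now release $b_s$, which starts a single chain of proposals.

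*Visits to a resting ring.* Suppose ring $j$ rests at level $h$ and its agent $a$ receives a visit of grade $\ell$. If $\ell\le h$, she rejects it. Otherwise she accepts and releases her level-$h$ arm. That arm moves to the next agent of the ring, for whom it has level $h+1$. She accepts it and releases her own arm, and so on around the ring.

Call this lap the *execution* of $(j,h+1)$. During it, the messenger of $(j,h+1)$ runs its errands. The lap ends when $a$ receives her level-$(h+1)$ arm. If $h+1<\ell$, she rejects this arm, which starts the execution of $(j,h+2)$. If $h+1=\ell$, she accepts it and releases the visitor, and the ring rests at level $\ell$.

*Visits to a ring in mid-lap.* Errands can start executions in other rings, so executions nest. A node being executed is reachable from $s$ and from every node whose execution encloses it. Hence a visit to ring $j$ during the execution of $(j,h)$ has grade at most $h-1$, since a larger grade would close a cycle. Every agent of ring $j$ then holds an arm at least as good as her level-$(h-1)$ arm, so the visit is rejected.

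*The outcome.* The chain therefore ends in one of two ways. If a messenger reaches $a_{\rm yes}$, then $z$ is reachable. If $b_s$ reaches $a_{\rm no}$, then all executions have finished. In that case $s$ and the executed nodes form a set that no arc leaves, so $z$ is unreachable. Finally $b_0$ takes whichever of these two agents is free.

Since every agent ranks $b_0$ last, deleting $b_0$ from any stable matching gives a stable matching of the market without $b_0$. The unmatched agent of that market is always the same. So $b_0$ has the same partner in all stable matchings.

*The envy-set.* Switch errands account for at most $SB\le NH$ proposals. Other errands account for at most $(kH+1)k\le NH$. There are at most $kBH+N+1$ remaining proposals. The total is at most $5NH$. ∎

### 4.3 From Samples to Queries

**Lemma 3.** *Let $N$ exceed an absolute constant, and let a puzzle satisfy (1). Suppose an algorithm with at most $r$ phases has sample complexity $T$ on $\mathcal M(N,\Delta,5NH)$. Then some $r$-round query algorithm hits with probability at least $1/4$ and makes at most $2560\,kT\Delta^2(\ln N)/N$ queries in expectation.*

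*Proof.* Stop the sampling algorithm before any sweep that would exceed $T$ samples. We simulate it on the market of Lemma 2. Put $n=\lfloor1/(160\Delta^2\ln N)\rfloor$.

*Preparation.* Generate the first $2n$ rewards of every test pair from its low mean. Let $R_{e,x}$ be their likelihood ratio for high against low. Then $\ln R_{e,x}=\sigma Z-\sigma^2/2$, where $Z$ is standard normal and $\sigma^2=8n\Delta^2\le1/(20\ln N)$. Independently for each $e$, choose $x_e=x$ with probability

$$p_{e,x}=R_{e,x}\Big/\sum_yR_{e,y}.$$

Abort if some $R_{e,x}\notin[1/2,2]$. For a given pair this requires $\sigma|Z|>0.6$, which has probability at most $2N^{-3.6}$. So we abort with probability $o(1)$. Otherwise every $p_{e,x}$ is at most $4/B$.

*Simulation.* Each phase has one checkpoint: just before its $(n+1)$-th sweep, or at its end if there is no such sweep. At the checkpoint, *charge* each uncharged test pair that has been sampled more than $n$ times or belongs to that sweep. Query $e$ when $(e,x_e)$ is charged. This takes one round per phase.

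The mean of every charged pair is now known, so we can generate its rewards beyond the first $2n$. A pair left uncharged has at most $n$ samples and is not sampled again in this phase. It therefore has at most $2n$ samples at the next checkpoint, and the prepared rewards suffice. Each charged pair receives at least $n+1$ samples, so at most $160\,T\Delta^2\ln N$ pairs are charged.

*Number of queries.* Fix $e$, and condition on everything except $x_e$, including the noise in later rewards. Until $(e,x_e)$ is charged, the run does not depend on $x_e$. So the test pairs of $e$ are charged in a fixed order until that time, with ties broken by index. By Lemma 7 in the appendix, the probability of querying $e$ is at most $8/B$ times the expected number of its charged pairs. Summing over $e$ and using $B\ge N/(2k)$ gives the stated bound.

*Correctness.* Fix an acyclic setting and ignore the abort. Compare the simulation with a true run on the market with independent uniform indices $x_e$. The index of a closed switch does not affect the market, so in the true run we may draw it as the simulator does.

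For an open switch, the joint law of $x_e$ and the prepared rewards in the true run has density $\bar R_e=B^{-1}\sum_xR_{e,x}$ with respect to the simulated law. Given these variables, the two runs have the same law. The overall density is thus $\prod_{e\text{ open}}\bar R_e$. Since $S\le B$, its second moment is at most

$$\Bigl(1+\frac{\exp(\sigma^2)-1}{B}\Bigr)^{S}\le\exp\bigl(\exp(\sigma^2)-1\bigr)=1+o(1).$$

By Cauchy–Schwarz, the total variation distance is $o(1)$. By Lemma 2, the partner of $b_0$ in the output then decides reachability correctly with probability at least $2/3-o(1)\ge5/8$.

The simulations on $\omega$ and on $\omega$ with $e^*$ opened coincide until $e^*$ is queried. Their correct answers differ, so $e^*$ is queried with probability at least $5/8-3/8=1/4$. ∎

We apply this lemma to powers. Let $G$ have parameters $k\ge2$, $H$ and $S\ge\max\{k,H\}$, and suppose that

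$$N\ge36(kS)^d\quad\text{and}\quad E\ge5NH^d.\tag{2}$$

Then $G^d$ satisfies (1). Suppose that hitting in $G^d$ with probability $1/4$ in $r$ rounds takes at least $Q$ expected queries. Then every $r$-phase algorithm on $\mathcal M(N,\Delta,E)$ has sample complexity

$$T\ge c_0\,\frac{N}{\Delta^2\ln N}\cdot\frac{Q}{k^d},\tag{3}$$

where $c_0>0$ is an absolute constant.

## 5 Algorithms with Few Phases

We use a puzzle whose mark is one of $W=2^w$ switches, but which has only $k=2w+1$ towers. Its first towers compute an address $u$. Its last towers test whether a level exceeds $u$.

**The lookup puzzle.** There are towers $P_j$ of height $2^j-1$ for $1\le j\le w$, and towers $Q_j$ of height $2^{w-j}$ for $0\le j\le w$. For $0\le j\le w$, let $(P_j,0)$ stand for $s$. The calls are:

- for $1\le j\le w$ and $0\le x<2^{j-1}$, a switch from $(P_{j-1},x)$ into $(P_j,2x+1)$;
- for $0\le x<W$, a switch from $(P_w,x)$ into $(Q_0,x+1)$, called *leaf $x$*;
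- for $1\le j\le w$ and $1\le y\le2^{w-j}$, a switch from $(Q_{j-1},2y-1)$ into $(Q_j,y)$, and a fixed call from $(Q_{j-1},2y)$ to $(Q_j,y)$;
- a call from $(Q_w,1)$ to $z$.

Thus $H=W$, $S=3W-2$, and every setting is acyclic.

Draw $u$ uniformly from $\{0,\dots,W-1\}$, with binary digits $u_1,\dots,u_w$, most significant first. For $1\le j\le w$, open the switches into $P_j$ if $u_j=1$, and those into $Q_j$ if $u_{w+1-j}=0$. Close all other switches and mark leaf $u$. Switches other than leaves are *address switches*. Each of them is closed with probability exactly $1/2$.

The highest reachable level of $P_w$ is $u$. That of $Q_0$ is $y=u$, or $y=u+1$ if the mark is opened. Passing to $Q_j$ maps a level $x$ to $\lfloor(x+1-u_{w+1-j})/2\rfloor$. The level reached in $Q_w$ is therefore $\lfloor(y+W-1-u)/W\rfloor$, which equals $1$ exactly when the mark is opened. So this is a puzzle. In this section we denote it by $G$.

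### 5.1 Probability Bounds for Hitting

Two rounds suffice to hit cheaply in $G$. The difficulty with $G^d$ is that an algorithm can work on addresses at many depths simultaneously. We handle this by giving queries a different weight in each round and letting the weights change during the induction.

**Lemma 4.** *Let $0<\theta<1$, and let $c_1,\dots,c_r$ be real numbers with*

$$\sum_{t=1}^r(1-\theta)^{-c_t}\le(1+\theta)^d.\tag{4}$$

*An $r$-round query algorithm for $G^d$ that makes $q_t$ expected queries in round $t$ hits with probability at most $2^d\sum_tW^{-c_t}q_t$.*

*Proof.* We use induction on $d$, for all $r\ge0$ at once. If $d=0$, every $c_t\le0$ and the claim is immediate.

Let $d\ge1$. Choose the largest $t_0\in\{0,\dots,r\}$ such that $c_1,\dots,c_{t_0}$ satisfy (4) at depth $d-1$. Define

$$c'_t=\begin{cases}c_t-1,&t\le t_0+1,\\c_t,&t>t_0+1.\end{cases}$$

Then $c'_1,\dots,c'_r$ also satisfy (4) at depth $d-1$. This is clear if $t_0=r$. Otherwise the first $t_0+1$ terms of (4) sum to more than $(1+\theta)^{d-1}$, and each is multiplied by $1-\theta$. The new sum is therefore at most $(1+\theta)^d-\theta(1+\theta)^{d-1}=(1+\theta)^{d-1}$.

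View $G^d$ as $G\circ G^{d-1}$. Write $q_t=q_t^{A}+q_t^{L}$, separating queries to address copies from queries to leaf copies. Let $\tau$ be the first round in which the mark $f_e$ of an address copy is queried, with $\tau=\infty$ if there is none.

Consider the run on the input in which every $f_e$ is left closed. This run is independent of $u$, and it makes the same queries as the real run in rounds $1,\dots,\tau$. Hence $\tau$, these queries, and the marks $f_e$ are jointly independent of $u$.

*An address mark is queried early.* On the event $\tau\le t_0$, select by a fixed rule one address copy whose mark is queried in round $\tau$. By independence, its outer switch is closed with probability $1/2$. Therefore

$$\Pr(\tau\le t_0)\le2\sum_{e\text{ address}}\Pr(e\text{ is closed and }f_e\text{ is queried by round }t_0).$$

Condition on a value of $u$ for which $e$ is closed, and on all copies other than that of $e$. The first $t_0$ rounds then form a query algorithm for this copy of $G^{d-1}$. Applying the induction hypothesis with $c_1,\dots,c_{t_0}$ and summing over $e$ gives

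$$\Pr(\tau\le t_0)\le2^d\sum_{t\le t_0}W^{-c_t}q_t^{A}.\tag{5}$$

*No address mark is queried early.* Halt the algorithm after round $\tau$ whenever $\tau\le t_0$. The queries of the halted algorithm in rounds $t\le t_0+1$ are independent of $u$. So in such a round it makes at most $q_t^{L}/W$ expected queries to the copy of leaf $u$. In a later round it makes at most $q_t^{L}$.

Condition on $u$ and on all other copies, including their marks. The halted algorithm is then a query algorithm for the copy of leaf $u$. The induction hypothesis with $c'$ gives

$$\Pr(\text{hit and }\tau>t_0)\le2^{d-1}\sum_tW^{-c_t}q_t^{L}.\tag{6}$$

Adding (5) and (6) completes the induction. ∎

**Corollary 1.** *For $0<\theta<1$, hitting in $G^d$ with probability $1/4$ in $r\ge1$ rounds takes at least $2^{-d-2}\,W^{(1-\theta)d-(\ln r)/\theta}$ expected queries.*

*Proof.* Take every $c_t$ equal to $c=(1-\theta)d-(\ln r)/\theta$. We have $\ln\frac1{1-\theta}\ge\theta$ and

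$$(1-\theta)\ln\frac1{1-\theta}\le\theta-\frac{\theta^2}2\le\ln(1+\theta).$$

Hence $\ln r+c\ln\frac1{1-\theta}\le d\ln(1+\theta)$, which is (4). ∎

### 5.2 Sample Complexity

**Theorem 1 (Few phases).** *For every $\varepsilon>0$ there are $\delta>0$ and $N_\varepsilon$ with the following property. Let $N\ge N_\varepsilon$, $\Delta>0$ and $36N\le E\le N^2$. Every algorithm with at most $N^\delta$ phases has sample complexity at least*

$$N^{-\varepsilon}\,\frac{E}{\Delta^2}$$

*on $\mathcal M(N,\Delta,E)$.*

*Proof.* Assume $\varepsilon<1$ and put $\theta=\varepsilon/4$. Choose $w$ so large that $k=2w+1$ and $W=2^w$ satisfy $6k^2\le W^\theta$. Put $\delta=\theta^2/\ln W$, so that $W^{(\ln r)/\theta}\le N^\theta$ whenever $r\le N^\delta$.

Let $d\ge0$ be the largest integer with $(3kW)^d\le E/(36N)$. Then (2) holds and $W^d\le N$. Corollary 1 and (3) give

$$T\Delta^2\ge\frac{c_0N^{1-\theta}}{4\ln N}\Bigl(\frac{W^{1-\theta}}{2k}\Bigr)^d\ge\frac{c_0N^{1-\theta}}{4\ln N}\,(3kW)^d\,W^{-2\theta d}\ge\frac{c_0\,E\,N^{-3\theta}}{432\,kW\ln N}.$$

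The second step uses $6k^2\le W^\theta$. The third uses $W^d\le N$ and the maximality of $d$. Since $k$ and $W$ depend only on $\varepsilon$, the right side exceeds $EN^{-4\theta}$ for large $N$. ∎

**Corollary 2.** *For $\Delta\le1$ and any phase limit $1\le r\le N^{o(1)}$, the optimal sample complexity on all $\Delta$-separated markets is $N^{2\pm o(1)}/\Delta^2$.*

*Proof.* The lower bound is Theorem 1 with $E=N^2$. For the upper bound, one batch of $O(\Delta^{-2}\log N)$ samples per pair estimates all utilities to within less than $\Delta/2$ with probability $2/3$. This recovers all preferences. ∎

**Remark 1.** The proof gives $\delta=\Omega(\varepsilon^3/\log(1/\varepsilon))$ as $\varepsilon\to0$. All utilities in the hard markets lie in $[0,3N\Delta]$. So the bound also holds for utilities in $[0,1]$ when $\Delta\le1/(3N)$.

## 6 Fully Sequential Algorithms

The towers of the lookup puzzle can be ordered so that all calls go forward. A sequential algorithm can then decide reachability with one query per tower. To defeat it, we arrange the towers in a cycle and hide the place where the cycle is broken.

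**The cycle puzzle.** Let $L=1000$ and $M=500$. Arrange $L$ *cells* in a cycle, each consisting of $3M$ consecutive towers of height $4$. Thus $k=3LM$. Whenever tower $i'$ directly follows tower $i$, add:

- switches from $(i,h)$ into $(i',h+1)$ for $h=1,2,3$, if the towers are in the same cell;
- switches from $(i,h)$ into $(i',h)$ for $h=2,3$, otherwise.

The source makes a fixed call to level $2$ of the last tower of every cell. Every level-$4$ node calls $z$. We have $k\le S\le3k$.

The first $2M$ towers of a cell are its *front*, and the others are its *rear*. Independently in each cell, choose a uniform front tower as its *key* and a uniform rear tower as its *spare*. Also choose a uniform $J\in\mathbb Z_L$ and a fair bit $\beta$.

To open a tower is to open all switches into it. Open all keys except those of cells $J$ and $J+1$. Open the spare of cell $J-1$ if $\beta=0$, and the spare of cell $J+2$ if $\beta=1$. Close everything else.

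A path entering a cell from level $h\in\{2,3\}$ can leave it at level at most $h-1$ plus the number of its open towers. In particular, a path crossing cells $J$ and $J+1$ arrives at level $1$ of a last tower, which makes no calls. So the setting is acyclic. The highest reachable levels at the ends of the cells are as follows.

| Cell | $J+1$ | $J+2,\dots,J-2$ | $J-1$ | $J$ |
|---|---|---|---|---|
| $\beta=0$ | 2 | 2 | 3 | 2 |
| $\beta=1$ | 2 | 3 | 3 | 2 |

Reachable levels do not decrease within a cell, so $z$ is unreachable.

Choose uniformly one of the $U=(L-4)(3M-1)$ non-key towers outside cells $J-1,\dots,J+2$. Mark the switch into it from the highest reachable node of the preceding tower. For a given tower, the two values of $\beta$ give different switches. Opening the mark raises subsequent levels by one, so level $4$ is reached by the end of cell $J-1$. Cells $J$ and $J+1$ are unchanged, so the setting remains acyclic. This defines a puzzle $C$.

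### 6.1 Probability Bounds for Hitting

Call a puzzle *$\lambda$-hard* if every query algorithm hits with probability at most $1/\lambda$ times the expected number of *closed* switches it queries.

**Lemma 5.** *If $F$ is $\lambda$-hard and $G$ is $\lambda'$-hard, then $F\circ G$ is $\lambda\lambda'$-hard.*

*Proof.* An algorithm for $F\circ G$ yields one for $F$: generate the copies privately, and query $e$ when $f_e$ is requested. Hence

$$\lambda\Pr(\text{hit})\le\sum_e\Pr(e\text{ is closed and }f_e\text{ is queried}).$$

Condition on an outer setting in which $e$ is closed, and on all other copies. The algorithm is then a query algorithm for $G_e$. So the term for $e$ is at most $1/\lambda'$ times the expected number of closed switches queried in $G_e$. Summing over $e$ proves the claim. ∎

**Lemma 6.** *The cycle puzzle is $1.035k$-hard.*

*Proof.* Say that a tower is queried when a switch into it is queried. The *alarm towers* are the keys of cells $J,J+1$ and the spares of cells $J-1,J+2$. The *alarm* is the first query to one of them. Let $p$ be the probability that it occurs. Let $q_1$ and $q_2$ be the expected numbers of closed switches queried strictly before and strictly after it. If there is no alarm, all queries count as before.

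Up to and including the alarm, the algorithm makes the same queries as on the *reference setting*, in which exactly the keys are open.

*Hits before the alarm.* Fix the keys, the spares, $J$ and the algorithm's coins. The queries before the alarm are now fixed, while the mark is uniform over $2U$ closed switches. Such a hit therefore has probability at most $q_1/(2U)$. The alarm query itself is never a hit.

*Hits after the alarm.* Fix $\beta$ as well. The whole run is now fixed, and the mark is uniform over $U$ closed switches. Such a hit therefore has probability at most $\min\{p,q_2/U\}$.

*The cost of the alarm.* Count the distinct towers queried up to and including the alarm. Let $X$ of them be keys, $Y$ rear towers, and $Z$ other front towers. Then $\mathbb EY+\mathbb EZ\le q_1+p$.

Fix the keys and coins, which determine the reference run. A given key is an alarm tower with probability $2/L$. A given rear tower is one with probability $2/(LM)$. Other towers never are. Lemma 7 gives

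$$p\le\frac4L\,\mathbb EX+\frac4{LM}\,\mathbb EY.$$

Next fix all random choices except the key of one cell. The run, stopped at the alarm, is fixed until that key is queried. Applying Lemma 7 with weights $1/(2M)$ and summing over cells gives $\mathbb EX\le(\mathbb EX+\mathbb EZ)/M$. Thus $\mathbb EX\le\mathbb EZ/(M-1)$, and

$$p\le\frac{4(q_1+p)}{L(M-1)},\qquad\text{so}\qquad p\le\frac{4q_1}{498996}\le\frac{12q_1}{U},$$

because $U=1493004$.

A minimum is at most any weighted average, so

$$\Pr(\text{hit})\le\frac{q_1}{2U}+\frac1{26}\cdot\frac{12q_1}U+\frac{25}{26}\cdot\frac{q_2}U=\frac{25}{26}\cdot\frac{q_1+q_2}U.$$

Finally, $26U/25>1.035k$. ∎

### 6.2 Sample Complexity

**Theorem 2 (Unlimited adaptivity).** *For all sufficiently large $N$ and every $\Delta>0$, every algorithm has sample complexity at least $N^{1.001}/\Delta^2$ on the class of $\Delta$-separated markets.*

*Proof.* The puzzle $C^0$ is $1$-hard. By Lemmas 5 and 6, $C^d$ is $(1.035k)^d$-hard. Take the largest $d$ with $36(kS)^d\le N$, so that (2) holds with $E=N^2$. Since $kS\le3k^2<\exp(30)$, we have $d\ge(\ln N)/30-O(1)$. For any number of phases, (3) gives

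$$T\Delta^2\ge\frac{c_0N}{4\ln N}\,1.035^d.$$

The claim follows because $(\ln1.035)/30>0.0011$. ∎

## 7 Conclusion and Future Work

A stable matching depends on few close comparisons, but locating them is expensive. With $N^{o(1)}$ phases, no algorithm improves the worst-case bounds of Hosseini et al. [2024] by a polynomial factor. With unlimited adaptivity, the cost still exceeds the change-of-measure bound polynomially.

The sequential case is not settled: its exponent lies between $1.001$ and $2$, and we have not optimized the lower one. For $E$ much smaller than $N^2$, we do not claim that few phases can attain the bound of Theorem 1. Our markets may also have many stable matchings, so the case of a unique stable matching remains open.

## References

- A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. COLT, 2017.
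- A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching for two-sided markets under uncertainty. AAMAS, 2025.
- A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.
- E. Bampis, K. Dogeas, T. Erlebach, N. Megow, J. Schlöter, A. Trehan. Competitive query minimization for stable matching with one-sided uncertainty. APPROX, 2024.
- S. Ben-David, R. Kothari. Randomized query complexity of sabotaged and composed functions. *Theory of Computing*, 2018.
- S. Das, E. Kamenica. Two-sided bandits and the dating market. IJCAI, 2005.
- D. Gale, L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.
- Y. A. Gonczarowski, N. Nisan, R. Ostrovsky, W. Rosenbaum. A stable marriage requires communication. *Games and Economic Behavior*, 2019.
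- H. Hosseini, S. Roy, D. Zhang. Putting Gale & Shapley to work: Guaranteeing stability through learning. NeurIPS, 2024. arXiv:2410.04376.
- R. W. Irving, P. Leather. The complexity of counting stable marriages. *SIAM Journal on Computing*, 1986.
- R. Kothari, D. Racicot-Desloges, M. Santha. Separating decision tree complexity from subcube partition complexity. RANDOM, 2015.
- L. T. Liu, H. Mania, M. I. Jordan. Competing bandits in matching markets. AISTATS, 2020.
- D. G. McVitie, L. B. Wilson. Stable marriage assignment for unequal sets. *BIT*, 1970.
- C. Ng, D. S. Hirschberg. Lower bounds for the stable marriage problem and its variants. *SIAM Journal on Computing*, 1990.
- T. Pagare, A. Bandyopadhyay, S. Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.
- A. Tuynman, R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

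## Appendix: A Technical Lemma for Sections 4 and 6

**Lemma 7.** *A fixed list of items with weights $w_1,\dots,w_n$ is scanned in order. The scan succeeds and stops at item $i$ with probability $p_i\le w_i$. If it never succeeds, it runs to the end. Then the probability of success is at most twice the expected total weight of the scanned items.*

*Proof.* Put $p=\sum_ip_i\le1$. The expected weight is

$$\sum_iw_i\Bigl(1-\sum_{j<i}p_j\Bigr)\ge\sum_ip_i\Bigl(1-\sum_{j<i}p_j\Bigr)\ge p-\frac{p^2}2\ge\frac p2.\qquad∎$$
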